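# How many facets of a circulant set covering polyhedron are generalized minor inequalities?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolomei and Torres introduced generalized minor inequalities for the set covering polyhedron of the circulant matrix $C_n^k$. We determine, in two asymptotic regimes, how many facets these inequalities account for. For fixed $k\ge 9$ and $n\to\infty$, they give asymptotically twice as many facets as the classical minor inequalities, and their share of all facets tends to $2/\varphi(\lfloor k/3\rfloor)$, where $\varphi$ is Euler's function. When $k$ and $n/k$ both tend to infinity, we find the exponential growth rates of the total number of facets and of the number they give. In particular, if $n=sk-1$ with $s\to\infty$ and $s=o(k)$, there are $(1.38135\ldots+o(1))^n$ facets, and only $e^{o(n)}$ of them are valid for the first Chvátal closure. We also exhibit fractional vertices whose cones need exponentially many integral generators.

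## 1 Introduction

For a $0,1$ matrix $A$ with $n$ columns and a cost vector $c$, the weighted set covering problem asks for
$$\min\{c^Tx : Ax\ge \mathbf 1,\ x\in\{0,1\}^n\}.$$
Its feasible solutions are the *covers* of $A$, and $Q^*(A)$ denotes their convex hull. We write $Q(A)=\{x\in[0,1]^n: Ax\ge\mathbf 1\}$ for the fractional relaxation and $Q'(A)$ for its first Chvátal closure. Our subject is the circulant matrix $C_n^k$, whose rows are the $n$ cyclic intervals of length $k$.

Bianchi, Nasini and Tolomei [3] associated a *minor inequality* with each circulant minor of $C_n^k$. Together with the boolean inequalities and the rank constraint, these describe $Q^*(C_n^3)$ [6], $Q^*(C_{2k}^k)$ and $Q^*(C_{3k}^k)$ [4].

Tolomei and Torres [15] obtained the larger class of *generalized minor inequalities* from integral generating sets of certain cones at the fractional vertices. These inequalities are valid for $Q'(C_n^k)$, and one of them gives a new facet of $Q^*(C_{59}^4)$. The same paper separates those that come from minors with $k-1$ ones per row.

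Later, Torres [16] introduced minor related row family inequalities, and Bianchi, Nasini, Tolomei and Torres [5] gave a complete description of $Q^*(A)$ for all circular matrices, following the treatment of the packing case in [10]. That description does not say how much of the polyhedron was already captured in [15].

We answer this question asymptotically. Let $f(n,k)$ be the number of facets of $Q^*(C_n^k)$. Let $g(n,k)$ be the number defined by boolean, rank or generalized minor inequalities. We show that $g(n,k)$ counts all facets valid for $Q'(C_n^k)$, so no other family of Chvátal–Gomory cuts of $Q(C_n^k)$ can do better. Our main results are the following.

* If $k\to\infty$ and $n/k\to\infty$, then $\frac1n\log f$ and $\frac1n\log g$ are given, up to $o(1)$, by explicit formulas (Theorem 4.2). For $n=sk-1$ with $s\to\infty$ and $s=o(k)$, the number $f$ is exponential in $n$ while $g$ is subexponential (Corollary 4.3).
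* If $k\ge9$ is fixed and $n\to\infty$, then $g/f\to 2/\varphi(\lfloor k/3\rfloor)$, and the subfamily separated in [15] has an exponentially small share (Theorem 5.3).
* The integral generating set found in [15] for a subcone at a vertex has fewer than $2n$ elements. For an explicit infinite family of vertices, which includes cases with $k=9$, the whole cone needs more than $1.27^n$ (Theorem 6.1).

The counts rest on a link between circulant minors and a circulant determinant studied by Loehr, Warrington and Wilf [12]. They proved that no cancellation occurs in its expansion, and placed the growth rate of its largest coefficient between $3/e$ and $6^{1/3}$. We need sharp estimates for prescribed coefficients. For these we use height functions and the entropy of lozenge tilings, both standard in the theory of dimers [8, 11].

Section 2 fixes notation, and Section 3 reduces the problem to counting circuits in a digraph. Sections 4 and 5 treat the two regimes. Section 6 deals with generating sets, and Section 7 lists what remains open.

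## 2 Notation and preliminary results

Throughout, $2\le k\le n-2$, and $[n]$ is the set of integers modulo $n$. The $i$-th row of $C=C_n^k$ is the incidence vector $C^i$ of $\{i,\dots,i+k-1\}$. We abbreviate $Q^*(C)$, $Q(C)$, $Q'(C)$ to $Q^*$, $Q$, $Q'$. For $W\subseteq[n]$, let $\chi^W$ be its incidence vector and $x(W)=\sum_{j\in W}x_j$.

The inequalities defining $Q$ are called *boolean*, and $\mathbf 1^Tx\ge\lceil n/k\rceil$ is the *rank constraint*. Facets of $Q^*$ defined by these at most $3n+1$ inequalities are called *trivial*.

Let $D$ be the digraph on $[n]$ with a *row arc* $(i,i+k)$ for each row $i$ and a *back arc* $(j+1,j)$ for each column $j$. It is a subgraph of the digraph used in [5]. A *configuration* is a pair $(F,W)$ of a set of rows and a set of columns whose arcs form node-disjoint directed circuits, possibly none.

Flow conservation says that $|F\cap(j-k,j]|-\chi^W_j$ has the same value $w$ for all $j$. With $p=|F|$, this reads
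$$\sum_{i\in F}C^i=w\mathbf 1+\chi^W,\qquad\text{and hence}\qquad pk=wn+|W|. \tag{1}$$
We call $(p,w)$ the *type* of the configuration and let $m(p,w)$ be the number of configurations of this type. If $F=\emptyset$, then $W=\emptyset$ or $W=[n]$. The latter is the only case with $w<0$.

If $F\neq\emptyset$, list it as an increasing sequence $(f_t)_{t\in\mathbb Z}$ of integers with $f_{t+p}=f_t+n$. Node $f_t+k$ is entered by a row arc, so $f_t+k\notin W$, and (1) gives
$$f_{t+w}\le f_t+k<f_{t+w+1}. \tag{2}$$
Conversely, every such sequence satisfying (2) defines a configuration, with $W=\bigcup_t[f_{t+w},f_t+k)$. The row arc that follows $f_t$ on its circuit is $f_{t+w}$. Hence **a configuration of type $(p,w)$ consists of $\gcd(p,w)$ circuits**, as in [12]. A single circuit with $W\neq\emptyset$ is determined by $W$, since $W$ tells which arc leaves each visited node.

Let $w\ge2$ and $S=\{f_t-1: t\in \mathbb Z\}\subseteq[n]$. Condition (2) says that the minimal intersections of rows with $S$ are exactly the sets of $w$ consecutive elements of $S$. That is, contracting the columns outside $S$ leaves the circulant minor $C_p^w$. Thus configurations with $w\ge2$ are another encoding of the circulant minors characterized in [1]. The point $x^*=\frac1w\chi^S$ belongs to $Q$ and satisfies
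$$\mathbf 1^Tx^*=\frac pw,\qquad x^*(W)=0,\qquad (Cx^*)_i=1+\frac1w\chi^W_{i+k}. \tag{3}$$

The *generalized minor inequalities* are
$$x(W)+r\,\mathbf 1^Tx\ge\lceil rp/w\rceil,\qquad 1\le r\le w-1. \tag{4}$$
They are valid for $Q'$ [15], and $r=1$ gives the classical minor inequalities. Here $W$ is the set of columns with $w+1$ ones in the rows of the minor, which is how it is used in [15, Theorem 3.6]. The formula for $W$ stated there can, if read literally, give a larger set and hence a weaker inequality.

For a single circuit with $w\ge2$, write $p=qw+\rho$ with $1\le\rho\le w-1$. Its *circuit inequality*, which is the minor related row family inequality of [16], is
$$x(W)+\rho\,\mathbf 1^Tx\ge\rho(q+1). \tag{5}$$
It clearly holds for covers of size $z\ge q+1$. For covers of size $z\le q$, (1) gives $x(W)\ge p-wz\ge\rho(q+1-z)$, so it holds for them too.

Let $P=\{x\ge0: Cx\ge\mathbf 1\}$, and let $P_I$ be its integer hull. Since supersets of covers are covers, $P_I=Q^*+\mathbb R^n_+$ and $Q^*=P_I\cap[0,1]^n$. We use the following fact, which goes back to [2] (see [5, Lemma 3.1]):

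> Every $x\in P$ with $\mathbf 1^Tx\in\mathbb Z$ belongs to $P_I$.

The next lemma is the circulant case of the description in [5]. We include a proof of the exact form we need.

**Lemma 2.1.** *The boolean inequalities and the circuit inequalities describe $Q^*$.*

*Proof.* Let $x$ satisfy these inequalities. We may assume $\mathbf 1^Tx=s+\mu$ with $s\in\mathbb Z$ and $0<\mu<1$. Put $\lambda=1-\mu$. It suffices to find $u$ with $\mathbf 1^Tu=\lambda s$ that satisfies both
$$\text{(A)}\quad u\le x,\ \ Cu\ge\lambda\mathbf 1,\qquad\qquad \text{(B)}\quad u\ge0,\ \ C(x-u)\ge\mu\mathbf 1.$$
Indeed, $x$ is then a convex combination of $u/\lambda$ and $(x-u)/\mu$, which lie in $P$ and have sums $s$ and $s+1$.

Write $u_j=U(j+1)-U(j)$, where $U(j+n)=U(j)+\lambda s$. System (A) bounds from below the increase of $U$ along each arc of $D$, and (B) bounds it from above. Around a circuit of type $(p,w)$ the total increase is $w\lambda s$. Put $e=p-sw$. By the criterion for difference constraints and (1),

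* (A) is solvable if and only if $x(W)\ge\lambda e$ for every circuit;
* (B) is solvable if and only if $x(W)\ge\mu(e-w)$ for every circuit.

Both conditions are immediate for $W=[n]$, so let $w\ge0$. They are trivial if $e\le0$. If $e\ge w$, they follow from $x(W)\ge p-w\mathbf 1^Tx=\lambda e+\mu(e-w)$. If $0<e<w$, the second is trivial and the first is (5). So each system is solvable on its own.

Let $\bar U$ solve (B). Solutions of (A) are closed under adding constants and under bounded suprema, so there is a largest solution $U\le\bar U$ of (A). The function $\max\{U(j),U(j-1)\}$ also solves (A), because $x\ge0$. It is at most $\bar U$, because $\bar U$ is nondecreasing. Hence it equals $U$, and $u\ge0$.

Next choose $X$ with $X(j+1)-X(j)=x_j$, and put $V=X-U$. System (A) says that $V$ is nondecreasing and $V(i+k)-V(i)\le(Cx)_i-\lambda$. The function $\min\{V(j),V(j+k)-\mu\}$ has both properties, because $\mu\le(Cx)_i-\lambda$. It is at least $X-\bar U$, because $\bar U$ solves (B). Hence it equals $V$, and $C(x-u)\ge\mu\mathbf 1$. ∎

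Finally, for integers $p,w$ and a function $H:\mathbb Z\to\mathbb R$ with $H(j+n)=H(j)+p$, put
$$d_1(j)=H(j)-H(j-1),\qquad d_2(j)=H(j-1)-H(j-1-k)-w,$$
$$d_3(j)=w+1-H(j)+H(j-1-k).$$
These three numbers sum to $1$. We call $H$ a *height function of type $(p,w)$* if they are nonnegative for all $j$.

Integer height functions, up to additive constants, correspond bijectively to configurations of the same type. The numbers $d_1(j),d_2(j),d_3(j)$ indicate whether node $j$ is left by a row arc, is left by a back arc, or is not visited. The defining inequalities have integer constants, so if $H$ is a height function, then so is $\lfloor H+\theta\rfloor$ for every real $\theta$.

The *density* of a type is
$$v(p,w)=(a,b)=(p/n,\ pk/n-w).$$
For a configuration it equals $(|F|/n,|W|/n)$, and so lies in $\Delta=\{(a,b):a,b\ge0,\ a+b\le1\}$. The function $H(j)=pj/n$ has $(d_1,d_2,d_3)=(a,b,1-a-b)$. Rounding it shows that
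$$m(p,w)\ge1\iff v(p,w)\in\Delta. \tag{6}$$

## 3 Identifying the facets

Call a circuit with $w\ge2$ *relevant* if $qk>n$, or if $qk=n$ and $\rho=1$. This depends only on its type. For $\rho=1$, the fact that (5) then defines a facet is due to [3].

**Lemma 3.1.** *The inequalities (5) give a bijection between the relevant circuits and the nontrivial facets of $Q^*$.*

*Proof.* If $qk<n$, then (5) follows from the rank constraint and $x\ge0$.

If $qk=n$, then $|W|=\rho k$. A cover tight for (5) either avoids $W$ or has size $q$, and the only covers of size $q$ are the $k$ residue classes modulo $k$. For $\rho\ge2$, the restrictions of the tight covers to $W$ therefore do not span $\mathbb R^W$. So these covers satisfy a nonzero homogeneous equation, and (5) is not a facet. By Lemma 2.1, every nontrivial facet comes from a relevant circuit.

Now let $\Gamma=(F,W)$ be relevant. Then $\emptyset\ne W\ne[n]$. All coefficients of (5) are positive, so it defines the same face of $Q^*$ and of $P_I$. Suppose $c^Tx=c_0$ holds on this face.

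Add to $x^*$ the positive multiple of $\chi^{[n]\setminus W}$ that makes its sum $q+1$. The new point is positive outside $W$ and satisfies every row constraint strictly. All nearby points with sum $q+1$ that vanish on $W$ thus lie in $P_I$, and in the face. It follows that
$$c=\alpha\mathbf 1+b,\qquad c_0=\alpha(q+1),$$
for some number $\alpha$ and some $b$ supported on $W$. It remains to show $b=(\alpha/\rho)\chi^W$.

If $qk=n$ and $\rho=1$, then $|W|=k$. Each residue class meets $W$, by (5), and so meets it exactly once. Each class is therefore tight, which gives $b=\alpha\chi^W$.

If $qk>n$, let $u$ be the point with sum $q$ on the open segment from $\frac1k\mathbf 1$ to $x^*$. It is positive, and by (3) its set of tight rows is $J=\{i:i+k\notin W\}\supseteq F$. By (1), all nearby points with sum $q$ and with the rows of $J$ tight lie in the face. Hence $b$ differs from some $\sum_{i\in J}y_iC^i$ by a multiple of $\mathbf 1$. With $y_i=0$ outside $J$, we obtain
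$$y_{j-k}+b_j=y_j+b_{j-1}\qquad\text{for all } j.$$
So $(y,b)$ is a real circulation on the subgraph of $D$ with row arcs $J$ and back arcs $W$.

Every node of this subgraph has indegree one, so its cycles are directed and node-disjoint. A cycle other than $\Gamma$ would use only row arcs, and would fill a residue class modulo $\gcd(n,k)$. But $\Gamma$ has a back arc, so it visits all these classes. Hence $\Gamma$ is the only cycle, and $b$ is a multiple of $\chi^W$. Evaluating at $u$, where $u(W)=\rho$, gives $b=(\alpha/\rho)\chi^W$.

The facet is nontrivial because it has two distinct positive coefficients. It determines $W$, and hence $\Gamma$. ∎

**Lemma 3.2.** *For the facet of a relevant circuit, the following are equivalent:*

1. *$p\equiv\pm1\pmod w$;*
2. *it is defined by a generalized minor inequality;*
3. *it is valid for $Q'$.*

*It is defined by a classical minor inequality if and only if $p\equiv1\pmod w$.*

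*Proof.* If $\rho\in\{1,w-1\}$, then $\lceil\rho p/w\rceil=\rho(q+1)$, so (5) is (4) with $r=\rho$. Thus 1 implies 2, and 2 implies 3.

If $2\le\rho\le w-2$, then $x^*$ violates (5) by $\rho(w-\rho)/w\ge1$. Suppose (5) were valid for $Q'$. It would define a facet of this full-dimensional polytope, which is described by finitely many Chvátal–Gomory cuts [14, Chapter 23]. Its coefficients are coprime, so a positive integer multiple of it would be such a cut. But a point of $Q$ violates a Chvátal–Gomory cut by less than $1$. Thus 3 implies 1.

The last assertion follows by comparing the ratio $(\rho+1)/\rho$ of the coefficients with $2$. ∎

Up to the trivial facets, $f(n,k)$ is therefore the sum of $m(p,w)$ over the coprime relevant types. The number $g(n,k)$ is the part of this sum with $p\equiv\pm1\pmod w$.

## 4 Counting facets when $k$ and $n/k$ grow

In this section all limits are taken as $k\to\infty$ and $n/k\to\infty$. Let $L(\theta)=-\int_0^\theta\log(2\sin t)\,dt$. For $(a,b)\in\Delta$ and $c=1-a-b$, put
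$$E(a,b)=\frac1\pi\bigl(L(\pi a)+L(\pi b)+L(\pi c)\bigr).$$
This is the entropy of lozenge tilings [8, 11]. It is continuous and vanishes on the boundary of $\Delta$. In the interior its Hessian has negative diagonal and determinant $\pi^2$, so it is strictly concave there. Its maximum is attained at $v_0=(\frac13,\frac13)$ and equals $\log\beta$, where $\beta=1.38135\ldots$ is the Mahler measure of $1+x+y$ (see [7]).

For an interior point $v=(a,b)$, let $\alpha_1=\sin\pi a/\sin\pi c$ and $\alpha_2=\sin\pi b/\sin\pi c$. Then $\nabla E(v)=-(\log\alpha_1,\log\alpha_2)$. The formula of Cassaigne and Maillot [13, Section 7.3] states that the mean of $\log|1-\alpha_1\xi_1-\alpha_2\xi_2|$ over $|\xi_1|=|\xi_2|=1$ is
$$R(v)=E(v)+a\log\alpha_1+b\log\alpha_2. \tag{7}$$

Relevance and the congruence in Lemma 3.2 single out particular types, so we need an estimate for each type separately.

**Lemma 4.1.** *Uniformly over all types with density in $\Delta$,*
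$$\tfrac1n\log m(p,w)=E(v(p,w))+o(1).$$

*Proof.* By compactness it suffices to treat sequences of types whose densities converge. If $\Pi$ is the cyclic shift matrix, then
$$\Phi(x,y):=\prod_{\zeta^n=1}(1-x\zeta^k-y\zeta^{-1})=\det(I-x\Pi^k-y\Pi^{-1})=\sum_{(F,W)}(-1)^{\#\text{circuits}}x^{|F|}y^{|W|}.$$
The sign depends only on the type. So $m(p,w)$ is the absolute value of the coefficient of $x^py^{pk-wn}$ (compare [12]).

*Upper bound.* Fix an interior point $v$. Every nontrivial character $\xi_1^i\xi_2^j$ of the torus is eventually nontrivial on the subgroup $\{(\zeta^k,\zeta^{-1}):\zeta^n=1\}$, because eventually $0<|ik-j|<n$. By trigonometric approximation, the averages of a continuous function over the cosets of this subgroup tend uniformly to its mean.

Apply this to $\max\{\log|1-\alpha_1\xi_1-\alpha_2\xi_2|,-M\}$, and then let $M\to\infty$. We get $|\Phi|\le e^{n(R(v)+o(1))}$ on the torus $|x|=\alpha_1$, $|y|=\alpha_2$. Cauchy's estimate and (7) give, for every type $(p',w')$ with density $v'\in\Delta$,
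$$\tfrac1n\log m(p',w')\le E(v)+\nabla E(v)\cdot(v'-v)+o(1).$$
If the densities tend to $v_1$, take $v=(1-\delta)v_1+\delta v_0$. Concavity gives $\nabla E(v)\cdot(v_1-v)\le0$. Letting $\delta\to0$ proves the upper bound.

*Lower bound for a nearby type.* Suppose $v(p,w)\to v$. If $v$ is on the boundary, (6) suffices, so let $v$ be interior. The mean of $\log|\Phi|$ over the torus above is exactly $nR(v)$, and $\Phi$ has at most $(n+1)^2$ terms. Hence some type $(p',w')$, with density $v'$, satisfies
$$\tfrac1n\log m(p',w')\ge E(v)+\nabla E(v)\cdot(v'-v)-o(1).$$
The upper bound and strict concavity force $v'\to v$. So $\frac1n\log m(p',w')\ge E(v)-o(1)$.

*Passing to the prescribed type.* Write $v(p,w)=(a,b)$ and $v'=(a',b')$, with third coordinates $c=1-a-b$ and $c'=1-a'-b'$. Both densities tend to the same interior point. So there is $\varepsilon=o(1)$ such that
$$(\delta_1,\delta_2,\delta_3):=(a,b,c)-(1-\varepsilon)(a',b',c')\ge0.$$
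Note that $\delta_1+\delta_2+\delta_3=\varepsilon$.

Let $(F',W')$ have type $(p',w')$ and height function $H'$. Put $H(j)=(1-\varepsilon)H'(j)+\delta_1j$. Then $H(j+n)=H(j)+p$, and with respect to the type $(p,w)$ we have $d_i=(1-\varepsilon)d_i'+\delta_i\ge0$.

For $\theta$ uniform in $[0,1)$, the function $\lfloor H+\theta\rfloor$ therefore defines a random configuration $(F,W)$ of type $(p,w)$. The probability that $j\in F$ is $d_1(j)$, which is within $\varepsilon$ of $\chi^{F'}_j$. So some choice of $\theta$ gives $|F\triangle F'|\le\varepsilon n$. A configuration of given type is determined by its set of rows, and hence
$$m(p',w')\le m(p,w)\sum_{i\le\varepsilon n}\binom ni=m(p,w)\,e^{o(n)}. \qquad ∎$$

For $t\ge0$, define
$$\eta(t)=\max\{E(a,ta):0\le a\le1/(1+t)\}.$$
By concavity of $E$, the function $\eta$ is nondecreasing on $[0,1]$ and nonincreasing on $[1,\infty)$. It attains the value $\log\beta$ only at $t=1$, and it tends to $0$ as $t\to0$ and as $t\to\infty$.

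**Theorem 4.2.** *Let $\tau=\lfloor n/k\rfloor+1$ and $\gamma=k(\tau k-n)/n$. As $k\to\infty$ and $n/k\to\infty$,*
$$\frac1n\log f(n,k)=\eta(\max\{1,\gamma\})+o(1),$$
$$\frac1n\log g(n,k)=\max_{j\in\mathbb Z_{\ge0}}\eta\Bigl(\gamma+j\frac{k^2}n\Bigr)+o(1).$$

*Proof.* Extend $E$ by zero to a uniformly continuous function on $\mathbb R^2$. For an integer $s$, put $t_s=k(sk-n)/n$, so that $t_{\tau+j}=\gamma+jk^2/n$. The density $(a,b)$ of a type satisfies
$$a=\frac wk+\frac bk,\qquad b=t_s\frac wk+\frac kn(p-sw). \tag{8}$$
There are at most $(n+1)^2$ types with $m(p,w)>0$. By Lemmas 3.1, 3.2 and 4.1, we only have to maximize $E$ over the densities of the types counted.

*Upper bounds.* A type counted by $g$ has $p=sw\pm1$ for some $s\ge n/k$. By (8), its density is within $o(1)$ of $(w/k,\,t_sw/k)$. So its entropy is at most $\eta(t_s)+o(1)$. Here $s\ge\tau$, unless $t_s=0$, in which case $\eta(t_s)=0$.

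A type counted by $f$ either has $|W|=k$, and then its entropy is $o(1)$, or has $p>\tau w$. In the second case (8) gives $b\ge\gamma w/k$, so the entropy is at most
$$\sup_{t\ge\gamma}\eta(t)+o(1)=\eta(\max\{1,\gamma\})+o(1).$$

*Lower bounds.* Since $f,g\ge1$, we may assume that the claimed value stays bounded away from zero. The point $(\bar a,\bar b)$ at which it is attained then stays in a compact subset of the interior of $\Delta$.

For $g$, we have $\bar b=t_s\bar a$ with $s\ge\tau$ and $t_s$ bounded. Take $w=\lfloor\bar ak\rfloor$ and $p=sw+1$. This type is coprime and relevant, and by (8) its density is $(\bar a,\bar b)+o(1)$.

For $f$, we have $\bar b\ge\gamma\bar a$. Let $w$ be the largest prime not exceeding $\bar ak$. By the prime number theorem, $w/k=\bar a-o(1)$. Let $p$ be the least integer that is not divisible by $w$ and satisfies $pk/n-w>\bar b$. This type is coprime and has density $(\bar a,\bar b)+o(1)$. Since $pk/n-w>\gamma w/k$, (8) gives $p>\tau w$, so it is relevant. ∎

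**Corollary 4.3.** *Let $n=sk-1$, where $s\to\infty$ and $s=o(k)$. Then $Q^*(C_n^k)$ has $(\beta+o(1))^n$ facets, and only $e^{o(n)}$ of them are valid for $Q'(C_n^k)$.*

*Proof.* Here $\gamma=k/n\to0$ and $k^2/n\to\infty$. ∎

The matrices $C_{s^3-1}^{s^2}$ are an explicit example. Some restriction on $k$ is necessary: if $k^2/n\to0$, both rates in Theorem 4.2 tend to $\log\beta$.

## 5 Counting facets for fixed $k$

For $0\le w\le k-1$, let $\Lambda_w$ be the product of the $w+1$ largest moduli of roots of
$$t^{k+1}-t^k-(-1)^w,$$
counted with multiplicity. The next proof uses the familiar representation of nonintersecting paths by an exterior power.

**Lemma 5.1.** *Fix $k$, an integer $w$ with $2\le w\le k-1$, and a residue $\rho$ modulo $w$. As $n\to\infty$,*
$$\sum_{p\equiv\rho\ (\mathrm{mod}\ w)}m(p,w)\sim\frac1w\Lambda_w^n.$$

*Proof.* Describe a configuration at position $j$ by a set $I\subseteq\{0,\dots,k\}$. Put $0\in I$ if $j\notin W$, and for $i\ge1$ put $i\in I$ if $j-k+i\in F$. By (1), $|I|=w+1$.

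On passing to $j+1$, every positive element of $I$ decreases by one. If $0\in I$, this element either moves to $k$, which means $j+1\in F$, or stays at $0$, which requires $1\notin I$. Give weight $y$ to the moves to $k$, and let $T(y)$ be the resulting transition matrix. Closed walks of length $n$ correspond to configurations, so
$$\sum_p m(p,w)y^p=\operatorname{tr}T(y)^n.$$

The matrix $T(y)$ is the $(w+1)$-st exterior power of the map
$$e_0\mapsto e_0+(-1)^wy\,e_k,\qquad e_i\mapsto e_{i-1}\quad(1\le i\le k).$$
This map has characteristic polynomial $t^{k+1}-t^k-(-1)^wy$. Hence $T(1)$ has spectral radius $\Lambda_w$.

Rotating $I$ by $-1$ modulo $k+1$ is always an allowed transition. The other transition advances an element from $0$ to the free position $1$ and then rotates. So any element can be advanced cyclically into a free position, and $T(1)$ is irreducible.

By (6), closed walks exist for every $p$ between $wn/k$ and $(w+1)n/(k+1)$. For all large $n$ this range contains two consecutive integers. In particular $T(1)$ is primitive, and $\operatorname{tr}T(1)^n\sim\Lambda_w^n$.

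Let $|y|=1$. By Wielandt's theorem [17], $T(y)$ has spectral radius smaller than $\Lambda_w$ unless it is diagonally similar to $e^{i\alpha}T(1)$ for some real $\alpha$. In that case $y^p=e^{i\alpha n}$ for every closed walk, which forces $y=1$. Averaging $y^{-\rho}\operatorname{tr}T(y)^n$ over the $w$-th roots of unity completes the proof. ∎

It remains to find the dominant $w$. Recall that the *Mahler measure* of a monic polynomial is the product of the moduli of its roots outside the unit circle. Its logarithm is the mean of the logarithm of the modulus of the polynomial on that circle. Expansions of the kind used below appear in the asymptotic study of trinomials [7, 9]. We need explicit constants.

**Lemma 5.2.** *Let $k\ge9$ and $w_0=\lfloor k/3\rfloor$. Then $\Lambda_{w_0}$ is the Mahler measure of $t^{k+1}-t^k-(-1)^{w_0}$. Moreover, $\Lambda_{w_0}>1$, and $\Lambda_{w_0}>\Lambda_w$ for all $w\ne w_0$.*

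*Proof.* Let $z(t)=(-1)^{w_0+1}t^k(t-1)$. Up to sign, the two trinomials in question are $1+z$, for $w\equiv w_0\pmod 2$, and $1-z$. Denote their Mahler measures by $M_+$ and $M_-$.

Put $\kappa=k+\frac12$. For $0\le\theta\le2\pi$ we have $z(e^{i\theta})=\sigma e^{i\psi}$, where
$$\sigma=2\sin(\theta/2),\qquad\psi=\kappa\theta+\pi/2-(w_0+1)\pi.$$
The value $\psi_0=\psi(\pi/3)=\pi\bigl(\frac{k-1}3-w_0\bigr)$ belongs to $\{-\pi/3,0,\pi/3\}$.

We have $\sigma>1$ exactly for $\pi/3<\theta<5\pi/3$. On this interval $\psi$ increases from $\psi_0$ to $2\pi(k-w_0)-\psi_0$. So the curve $z(e^{i\theta})$ avoids $-1$ and winds around it $k-w_0$ times. Thus $1+z$ has $w_0+1$ roots outside the unit circle and none on it.

It follows that $\Lambda_{w_0}=M_+>1$, and that $\Lambda_w<M_+$ for every other $w$ of the same parity. For $w$ of the opposite parity, $\Lambda_w\le M_-$. So it suffices to prove $M_+>M_-$.

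Let $h=\min\{\sigma,1/\sigma\}$. Expanding $\log|(1+z)/(1-z)|$ in powers of $z$ or of $1/z$ gives
$$\log\frac{M_+}{M_-}=\frac2\pi\sum_{j\text{ odd}}\frac{I_j}j,\qquad I_j=\int_0^\pi h^j\cos(j\psi)\,d\theta.$$
Termwise integration is allowed because $\sum_j h^j/j$ is integrable.

Integrate twice by parts, separately on $[0,\pi/3]$ and $[\pi/3,\pi]$. The terms at $0$ vanish because $h=\cos j\psi=0$ there. The terms at $\pi$ vanish because $h'=\sin j\psi=0$ there. At $\pi/3$, $h$ equals $1$ and $h'$ jumps from $\sqrt3/2$ to $-\sqrt3/2$. With derivatives taken piecewise, we obtain
$$(j\kappa)^2I_j=\sqrt3\,j\cos(j\psi_0)-\int_0^\pi(h^j)''\cos(j\psi)\,d\theta. \tag{9}$$

For $j\ge3$, the function $h^j$ is convex on both pieces, because
$$(\sigma^{\ell})''=\ell\sigma^{\ell-2}\bigl((\ell-1)\cos^2(\theta/2)-\sin^2(\theta/2)\bigr)$$
is nonnegative for $\ell=j$ on the first piece and for $\ell=-j$ on the second. So the integral in (9) is at most $\int_0^\pi(h^j)''=\sqrt3\,j$.

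For $j=1$, we have $h''=-\sigma/4$ on the first piece and $h''=2\sigma^{-3}-\sigma^{-1}/4$ on the second. One more integration by parts gives
$$\int_0^\pi h''\cos\psi\,d\theta=-\frac{2\sin\psi_0}\kappa-\frac1\kappa\int_0^\pi h'''\sin\psi\,d\theta.$$
On the two pieces, $-h'''$ equals $\frac14\cos(\theta/2)$ and $(6\sigma^{-4}-\frac14\sigma^{-2})\cos(\theta/2)$. These functions are nonnegative and decreasing, and are bounded by $\frac14$ and $5$. By the second mean value theorem, the last integral has absolute value at most $2(\frac14+5)/\kappa$. As $\kappa\ge9.5$,
$$\Bigl|\int_0^\pi h''\cos\psi\,d\theta\Bigr|\le\frac{\sqrt3}\kappa+\frac{10.5}{\kappa^2}<0.3.$$

Finally, $\sum_{j\text{ odd}}j^{-2}\cos(j\psi_0)=\frac\pi4\bigl(\frac\pi2-|\psi_0|\bigr)\ge\frac{\pi^2}{24}$, and $\sum_{j\ge3\text{ odd}}j^{-2}=\frac{\pi^2}8-1$. Therefore
$$\kappa^2\sum_{j\text{ odd}}\frac{I_j}j>\sqrt3\Bigl(1-\frac{\pi^2}{12}\Bigr)-0.3>0.007. \qquad ∎$$

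Let $g_1(n,k)$ be the number of facets that are trivial or are defined by classical minor inequalities.

**Theorem 5.3.** *Fix $k\ge9$. Let $w_0=\lfloor k/3\rfloor$, and let $\Lambda$ be the Mahler measure of $t^{k+1}-t^k-(-1)^{w_0}$. As $n\to\infty$,*
$$f(n,k)\sim\frac{\varphi(w_0)}{w_0}\Lambda^n,\qquad g(n,k)\sim\frac2{w_0}\Lambda^n,\qquad g_1(n,k)\sim\frac1{w_0}\Lambda^n.$$
*The inequalities (4) of all minors with $w\ne w_0$ define only an exponentially small fraction of the facets.*

*Proof.* A circuit with $w\ge2$ that is not relevant has $|W|=\rho k+w(qk-n)<k^2$. A circuit is determined by $W$ unless $W=\emptyset$, and at most $k$ circuits have $W=\emptyset$. So only polynomially many circuits with $w\ge2$ are not relevant. There is just one configuration with $w\ge k$, namely $F=[n]$.

By Lemma 3.1, up to a polynomial error, $f$ is the sum of $m(p,w)$ over $2\le w\le k-1$ and $\gcd(p,w)=1$. By Lemmas 5.1 and 5.2, each of the $\varphi(w_0)$ invertible residues modulo $w_0$ contributes $(1+o(1))\Lambda^n/w_0$. All configurations with $w\ne w_0$ and $w\ge2$ together are exponentially fewer, and each gives fewer than $k$ inequalities (4).

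By Lemma 3.2, $g$ keeps the residues $1$ and $-1$, which are distinct because $w_0\ge3$. The number $g_1$ keeps only the residue $1$. ∎

Among $k\ge9$, the limiting share $2/\varphi(\lfloor k/3\rfloor)$ equals $1$ exactly for $9\le k\le14$ and $18\le k\le20$. It is $\frac12$ for $k=15$ and $\frac13$ for $k=21$, and it tends to $0$ as $k\to\infty$. The minors separated in [15] have $w=k-1$, so the last assertion of the theorem applies to them.

## 6 Large integral generating sets

For a fractional vertex $x^*$ of $Q$, let $K(x^*)$ be the cone generated by the normals of the boolean inequalities tight at $x^*$. For the vertex of a minor $C_p^w$, Theorem 3.6 of [15] gives $n+w-1$ vectors that generate, with nonnegative integer coefficients, all integer points of a simplicial subcone of $K(x^*)$. That paper asks for integral generating sets of the whole cone. We show that they cannot be of polynomial size in general.

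**Theorem 6.1.** *Let $2\le w\le p-2$ with $\gcd(p,w)=1$, and put $n=4p$ and $k=4w+1$. Let $x^*$ equal $1/w$ on the columns congruent to $3$ modulo $4$, and $0$ elsewhere. Then $x^*$ is a vertex of $Q(C_n^k)$, and every integral generating set of $K(x^*)\cap\mathbb Z^n$ has more than*
$$(w-1)\Bigl(\frac{3+\sqrt5}2\Bigr)^{p}>1.27^{\,n}$$
*elements.*

*Proof.* Let $S$ be the support of $x^*$. The point is feasible, and its tight rows form the $p$ classes $\{4t,4t+1,4t+2\}$. On $S$, the rows of class $t$ all restrict to the $t$-th row of $C_p^w$. This matrix is invertible, so $x^*$ is a vertex. The cone $K(x^*)$ is generated by the tight rows and the unit vectors outside $S$.

Choose $s_t\in\{0,1,2\}$ for $t\in\mathbb Z_p$, subject to $s_{t+w}\le s_t+1$. Since $\gcd(p,w)=1$, the number of choices is
$$\operatorname{tr}\begin{pmatrix}1&1&0\\1&1&1\\1&1&1\end{pmatrix}^{p}=\Bigl(\frac{3+\sqrt5}2\Bigr)^p+\Bigl(\frac{3-\sqrt5}2\Bigr)^p.$$
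Each choice gives a sequence $f_t=4t+s_t$ satisfying (2). It defines a circuit $(F,W)$ with $|W|=p$ and $W\cap S=\emptyset$, and distinct choices give distinct sets $W$. For $1\le r\le w-1$, the vectors
$$b=r\mathbf 1+\chi^W=\frac rw\sum_{i\in F}C^i+\Bigl(1-\frac rw\Bigr)\chi^W$$
are therefore distinct integer points of $K(x^*)$. It suffices to show that none is a sum of two nonzero integer points of the cone.

Suppose $b=b'+b''$ with $b',b''\in K(x^*)\cap\mathbb Z^n$. In any representation of a point of the cone, the total coefficient of each class is determined by the restriction of the point to $S$. For $b$ these totals are all $r/w$, so for $b'$ and $b''$ they lie in $[0,1)$.

By integrality on $S$, any $w$ consecutive totals have an integer sum. As in [15, Lemma 3.3], the totals of classes $t$ and $t+w$ then agree. So all totals equal $r'/w$ for $b'$ and $r''/w$ for $b''$, where $r',r''$ are nonnegative integers with $r'+r''=r$.

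Assume $r'\ge1$, and let $y\le b'$ be the part of a representation of $b'$ that comes from the rows. Each column lies in all rows of at least $w-1$ classes, and meets at most $w+1$ classes. Hence $|y_j-r'|\le r'/w<1$ for all $j$. Also,
$$\mathbf 1^Ty=kpr'/w=r'n+pr'/w.$$
So all entries of $y$ exceed $r'-1$, and at least $p$ of them exceed $r'$. This gives $\mathbf 1^Tb'\ge r'n+p$.

The same bound holds for $b''$ if $r''\ge1$. Since $\mathbf 1^Tb=rn+p$, we must have $r''=0$. Then $\mathbf 1^Tb''\le0$, and so $b''=0$. ∎

Taking $w=2$ and $p\ge5$ odd gives exponential growth already for $k=9$.

## 7 Conclusions

Generalized minor inequalities give every nontrivial facet of $Q^*(C_n^k)$ that one round of Chvátal–Gomory cuts can give. For fixed $k\ge9$, they asymptotically double the number of facets obtained from classical minor inequalities. The complete description has a further $\varphi(\lfloor k/3\rfloor)/2$ times as many. For the matrices of Corollary 4.3, this last factor becomes $(\beta+o(1))^n$.

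Some cases remain open here. Theorem 4.2 does not cover bounded $n/k$, and it does not determine the ratio $g/f$ when the two exponential rates agree. It would be interesting to know how fast $k$ may grow before the formula $2/\varphi(\lfloor k/3\rfloor)$ ceases to hold.
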